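# Subspace Classification with Many Classes: The Required SNR to Within a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Qiu and Calderbank bounded the probability of confusing two Gaussian classes near subspaces, in the limit of vanishing noise, using the product of the sines of the principal angles. We replace their bound by an equality that holds for any number of classes and for non-Gaussian signals. With many classes, the role of the product of sines is taken by the volume of a union of ellipsoids. Our main result determines how small the error can be made by arranging $K$ isotropic Gaussian classes of dimension $d$ in $\mathbb R^n$. For all $n,d,K$ and every target error at most $1/4$, we find the least sufficient SNR to within an absolute constant factor. The converse rests on a covering argument for intersecting tubes. The construction uses random subspaces, binary codes and, when $n=2d$, a randomly thinned order in a division algebra.

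## I. Introduction

In face recognition and motion segmentation, each class of signals lies close to a subspace of low dimension. The reliability of a classifier then depends on how these subspaces sit relative to one another, and feature extraction is an attempt to improve their positions. It is natural to ask what error a given arrangement produces, and what the best arrangement can achieve.

Huang, Qiu and Calderbank [1, Theorem 1] consider two Gaussian classes whose subspaces have $q$ nonzero principal angles $\theta_1,\dots,\theta_q$. As the noise variance $\sigma^2$ tends to zero, they show that the error of the maximum a posteriori (MAP) classifier satisfies

$$P_e\le \frac{c_1\,\sigma^{q}}{\prod_{l=1}^q\sin\theta_l}+o(\sigma^{q}),\tag{1}$$

where $c_1$ is an explicit function of the covariances. They obtain (1) from the Bhattacharyya bound and leave the case of $K$ classes to the union bound. Related expansions are known for compressed, mismatched and Kronecker structured models [2]–[4]. In the complex Gaussian model of noncoherent communication, the pairwise error and its asymptotics are known exactly [6], [7].

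The closest work on many classes is that of Nokleby, Rodrigues and Calderbank [5]. They study random subspaces as the dimension grows or the noise vanishes. Their achievability results also use the union bound. When $n>2d$, these results support roughly $\sigma^{-d}$ classes, while their converse allows $\sigma^{-(n-d)}$. We know of no earlier bounds that match uniformly in the dimensions, the number of classes and the noise level.

This paper makes three contributions.

1. We find the exact leading term of the error for $K$ classes with general signal densities. It is strictly smaller than (1) whenever (1) applies with $q\ge1$ (Theorem 1).
2. For subspaces that meet only at the origin, we remove the $o(\cdot)$ term and bound the coefficient on both sides using principal angles and principal vectors (Theorem 2).
3. We prove a lower bound for every arrangement and show that some arrangement matches it (Theorem 3). This leads to a formula for the required SNR, correct to within a fixed number of decibels in the high, moderate and low SNR regimes (Theorem 4). These two theorems are the main results.

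Section II sets up the geometry. Section III treats a given arrangement, Section IV treats the best one, and Section V concludes. Proofs are in the appendices.

*Notation.* We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\omega_a$ for the volume of the unit ball in $\mathbb R^a$. The letters $c,C$ denote positive **absolute** constants, which may change from line to line.

## II. Geometric Framework

Let $1\le d<n$ and $K\ge2$, and put

$$m=n-d,\qquad k=\min\{d,m\}.$$

An *arrangement* is a list $\mathcal X_1,\dots,\mathcal X_K$ of $d$-dimensional subspaces of $\mathbb R^n$. Let $P_j$ be the orthogonal projection onto $\mathcal X_j$, and let $Q_j=I-P_j$.

A pair $\mathcal X_i,\mathcal X_j$ has $q=d-\dim(\mathcal X_i\cap\mathcal X_j)\le k$ nonzero principal angles $\theta_l$. The corresponding principal vectors can be written as $e_l\in\mathcal X_i$ and $e_l\cos\theta_l+e_l'\sin\theta_l\in\mathcal X_j$, where the $e'_l\in\mathcal X_i^\perp$ are orthonormal. For $s\in\mathcal X_i$ and $z\in\mathcal X_i^\perp$, put $a_l=\langle s,e_l\rangle\sin\theta_l$ and $\zeta_l=\langle z,e_l'\rangle$. Then

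$$|Q_js|=|a|,\qquad |Q_j(s+z)|^2-|z|^2=\sum_{l=1}^q\big[(a_l-\zeta_l\cos\theta_l)^2-\zeta_l^2\big].\tag{2}$$

The classes are equiprobable. A sample from class $j$ is a signal with density $f_j$ on $\mathcal X_j$, plus independent $\mathcal N(0,\sigma^2I)$ noise. Its density is

$$p_j(x)=(2\pi\sigma^2)^{-m/2}f_j^\sigma(P_jx)\,e^{-|Q_jx|^2/(2\sigma^2)},\tag{3}$$

where $f_j^\sigma$ is the convolution of $f_j$ with $\mathcal N(0,\sigma^2P_j)$. The MAP error is

$$P_e=\frac1K\int H(p_1,\dots,p_K)\,dx,\qquad H(a)=\sum_ja_j-\max_ja_j.\tag{4}$$

On nonnegative vectors, $H$ is continuous, homogeneous of degree one and nondecreasing in each coordinate. It also satisfies $H(a)\le\sum_{i<j}\min(a_i,a_j)$.

In the *isotropic model*, class $j$ is $\mathcal N(0,P_j+\sigma^2I)$ and the SNR is $\rho=\sigma^{-2}$. The MAP rule then selects the nearest subspace.

## III. The MAP Classifier for a Given Arrangement

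### A. The High SNR Regime

Suppose the subspaces are distinct. Let $r$ be the largest dimension of an intersection $\mathcal X_i\cap\mathcal X_j$ with $i\neq j$, and let $\mathcal W$ be the set of such intersections that have dimension $r$. Integration over $\{0\}$ means evaluation at $0$.

**Theorem 1.** *Suppose each $f_j$ is continuous and $(1+|s|)^df_j(s)$ is bounded. Put $q=d-r$. Then $P_e=\kappa\sigma^q+o(\sigma^q)$ as $\sigma\to0$, where*

$$\kappa=\frac{(2\pi)^{-m/2}}K\sum_{W\in\mathcal W}\int_W\int_{W^\perp}H\Big(\big(f_j(w)e^{-|Q_jy|^2/2}\big)_{j:\,\mathcal X_j\supset W}\Big)\,dy\,dw.\tag{5}$$

*For $K=2$ and $W=\mathcal X_1\cap\mathcal X_2$, this is*

$$\kappa=\frac{(2\pi)^{q/2}}{2\,\Gamma(1+q/2)^2\prod_l\sin\theta_l}\int_W\int_0^{\min(f_1(w),f_2(w))}\Big(\ln\frac{f_1(w)}t\,\ln\frac{f_2(w)}t\Big)^{q/2}dt\,dw.\tag{6}$$

*Proof.* See Appendix A.

**Remark 1.** For the Gaussian classes of [1], a Gaussian integral gives $c_1=\frac12(8\pi)^{q/2}\int_W\sqrt{f_1f_2}$. Since $\ln(a/t)\ln(b/t)\le\ln^2(\sqrt{ab}/t)$, the inner integral in (6) is at most $q!\sqrt{f_1f_2}$. Hence

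$$\kappa\le\beta_q\,\frac{c_1}{\prod_l\sin\theta_l},\qquad \beta_q=\frac{q!}{2^q\,\Gamma(1+q/2)^2}<1,$$

with equality exactly when $f_1=f_2$ on $W$. For large $q$, $\beta_q\sim\sqrt{2/(\pi q)}$. In the two examples of [1, Section III-D], the coefficients in (1) are $1$ and $4$, and the true values are $2/\pi$ and $2$.

### B. Many Classes at Finite SNR

Now suppose that any two subspaces meet only at the origin. In the isotropic model, (5) becomes

$$\kappa_0=\frac{(2\pi)^{-n/2}}K\int_{\mathbb R^n}H\big((e^{-|Q_jy|^2/2})_{j}\big)\,dy.$$

The ellipsoid $E_{ij}=\{s\in\mathcal X_i:|Q_js|\le1\}$ has semiaxes $1/\sin\theta_l$ along the principal vectors. Define

$$V=\frac1{K\omega_d}\sum_{i}\operatorname{vol}_d\Big(\bigcup_{j\ne i}E_{ij}\Big).$$

For two classes, $V=1/\prod_l\sin\theta_l$, which is the factor in (1).

**Theorem 2.** *Suppose $\mathcal X_i\cap\mathcal X_j=\{0\}$ for $i\ne j$. For any densities $f_j\le F$ and every $\sigma>0$,*

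$$P_e\le(2\pi)^{d/2}F\,\kappa_0\,\sigma^d.$$

*Moreover, with $L=\min\{m,\,d+\ln K\}/d$,*

$$c^d\,V\le\kappa_0\le(C\sqrt L)^d\,V.$$

*Proof.* See Appendix B.

**Remark 2.** In the isotropic model, (1) and the union bound give a coefficient of at least $2^{d-1}(K-1)$, whatever the angles. If all principal angles are at least $\theta$, then $V\le(\sin\theta)^{-d}$, and Theorem 2 gives the coefficient $(C\sqrt{1+(\ln K)/d}/\sin\theta)^d$. The dependence on $K$ drops from linear to polylogarithmic.

## IV. The Best Arrangement

We now work in the isotropic model. The effect of the number of classes is captured by

$$G=\Big(1+\frac mk\big(K^{2/m}-1\big)\Big)^{1/2}.$$

If $n\le2d$, then $G=K^{1/m}$. If $n>2d$, then up to absolute factors $G^2$ equals $1+(\ln K)/d$ for $\ln K\le m$, and $(m/d)K^{2/m}$ for larger $K$.

### A. Matching Bounds on the Error

**Theorem 3.** *For all $1\le d<n$ and $K\ge2$:*

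*(a) Every arrangement satisfies $P_e\ge\big(c\min\{1,\sigma G\}\big)^k$ for all $\sigma>0$.*

*(b) Some arrangement, whose pairwise intersections have dimension $d-k$, satisfies $P_e\le(C\sigma G)^k$ for all $\sigma>0$.*

*Proof.* See Appendices C and D.

For $n\ge2d$, part (a) follows from a sphere packing argument in the manner of [9], [10]. For $n<2d$ that argument gives the exponent $d$ in place of $m$, so we bound from below the overlap of tubes around the subspaces. When $m=1$ the tubes are slabs, and the exact extremal problem for the corresponding spherical zones was posed by Kunisky [8].

Random subspaces prove part (b) unless $n=2d$, where the moments we need diverge. In that case we use graphs of matrices, as in training based space-time codes [13]. The matrices come from a maximal order in a division algebra, a familiar source of nonvanishing determinants [11], [12]. To make the constant independent of $d$, we thin the order modulo a random prime, adapting the averaging idea of [14].

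**Remark 3.** For $n\ge2d$, isotropy can be relaxed. By Theorem 2, the arrangement in (b) has $P_e\le F(C\sigma G)^d$ for all signal densities bounded by $F$. Also, suppose the signals are centered Gaussians whose $d$ eigenvalues lie in $[1,\mu]$. Then each density (3) is at least $\mu^{-d/2}$ times its isotropic counterpart, so (a) holds with $c/\sqrt\mu$ in place of $c$.

### B. The Required SNR

Let $\rho^*$ be the infimum of the SNRs at which some arrangement has $P_e\le\eta$.

**Theorem 4.** *Let $1\le d<n$, $K\ge2$ and $0<\eta\le1/4$, and put $\ell=\ln(K/\eta)$. Then $cS\le\rho^*\le CS$, where*

$$S=\begin{cases}\sqrt{\ell/k}, & \ell\le k,\\[4pt] \eta^{-2/k}\Big(1+\dfrac mk\big(K^{2/m}-1\big)\Big), & \ell>k.\end{cases}$$

*Proof.* See Appendix E.

**Remark 4.** The transform proposed in [1] aims to enlarge principal angles. Since $G^2\ge1+(\ln K)/d$, Remark 2 shows that an arrangement with all principal angles at least $\theta$ satisfies (b) with $C/\sin\theta$ in place of $C$. In the range $\ell>k$, no other arrangement can therefore reduce the required SNR by more than a factor $C/\sin^2\theta$.

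## V. Conclusion

The product of sines in (1) is the two-class case of a volume that governs the error for any number of classes. We have computed the exact high SNR coefficient and determined the SNR needed by the best arrangement, with constants that depend on none of the parameters. We have not optimized these constants, and the arrangements in Theorem 3(b) come from existence arguments. Finding explicit ones for all parameters remains open.

## Appendix A. Proof of the High SNR Case

**Proof of Theorem 1.** Define

$$h_{ij}(a)=H(a)\,\frac{\min(a_i,a_j)}{\sum_{i'<j'}\min(a_{i'},a_{j'})},$$

with value $0$ when the denominator vanishes. These functions are continuous and homogeneous of degree one. They satisfy $0\le h_{ij}\le\min(a_i,a_j)$ and $\sum_{i<j}h_{ij}=H$.

Fix $i<j$ and let $W=\mathcal X_i\cap\mathcal X_j$. Substituting $x=w+\sigma y$, with $w\in W$ and $y\in W^\perp$, gives

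$$\int h_{ij}(p(x))\,dx=\sigma^{d-\dim W}\int_W\int_{W^\perp}h_{ij}\big(\sigma^mp(w+\sigma y)\big)\,dy\,dw.$$

By (3), $\sigma^mp_l(w+\sigma y)$ tends to $(2\pi)^{-m/2}f_l(w)e^{-|Q_ly|^2/2}$ if $W\subset\mathcal X_l$. Otherwise it tends to $0$ for almost every $w$.

For $\sigma\le1$ we have $1+|s|\le(1+|s-\sigma z|)(1+|z|)$, so $(1+|s|)^df_l^\sigma(s)$ is bounded uniformly in $\sigma$. Also $|P_l(w+\sigma y)|\ge|w|$ for $l=i,j$. The integrand is therefore at most a fixed multiple of

$$(1+|w|)^{-d}\,e^{-(|Q_iy|^2+|Q_jy|^2)/4}.$$

This is integrable, because $\dim W<d$ and $Q_i+Q_j$ is positive definite on $W^\perp$. Dominated convergence applies.

Pairs with $\dim W<r$ contribute $o(\sigma^q)$. For $W\in\mathcal W$, maximality of $r$ shows that the pairs with intersection $W$ are exactly the pairs of subspaces containing $W$. Summing $h_{ij}$ over these pairs gives (5).

For $K=2$, split $W^\perp$ into $(\mathcal X_1+\mathcal X_2)^\perp$ and the $q$ planes spanned by $e_l,e_l'$. The first part contributes a factor $(2\pi)^{(m-q)/2}$. In the $l$th plane, use as coordinates the signed distances $u_l,v_l$ to the two principal lines. The area element is $du_l\,dv_l/\sin\theta_l$. Integrating over level sets,

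$$\int_{\mathbb R^{2q}}\min\big(ae^{-|u|^2/2},be^{-|v|^2/2}\big)\,du\,dv=2^q\omega_q^2\int_0^{\min(a,b)}\Big(\ln\frac at\,\ln\frac bt\Big)^{q/2}dt.$$

Since $\omega_q=\pi^{q/2}/\Gamma(1+q/2)$, this gives (6). ∎

## Appendix B. Proof of the Finite SNR Bound

Let $\chi_a$ be the norm of a standard Gaussian vector in $\mathbb R^a$, and let $\xi_a=\chi_a/\sqrt a$. We first record some standard estimates.

**Lemma 1.** *Let $a\ge1$ be an integer and let $t,b>0$.*

1. *$2^a\le\omega_aa^{a/2}\le(2\pi e)^{a/2}$.*
2. *$(c\min\{1,t\})^a\le\Pr(\xi_a\le t)\le(\sqrt e\,t)^a$.*
3. *$\mathbb E\,\xi_a^b\le(1+b/a)^{b/2}$.*
4. *If $\Pr(Y\le t)\le t^a$ for all $t>0$, and $b<a$ is an integer, then $\mathbb EY^{-b}\le2^b$. In particular, $\mathbb E\,\xi_a^{-b}\le(2\sqrt e)^b$.*

*Proof.* The ball of radius $\sqrt a$ contains $[-1,1]^a$. On this ball the Gaussian density is at least $(2\pi e)^{-a/2}$, and everywhere it is at most $(2\pi)^{-a/2}$. This gives parts 1 and 2. For $j=\lceil b/2\rceil$ we have $\mathbb E\chi_a^{2j}=a(a+2)\cdots(a+2j-2)\le(a+b)^j$, and Jensen's inequality gives part 3. In part 4, integrating the tail gives $\mathbb EY^{-b}\le a/(a-b)\le b+1\le2^b$. ∎

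**Proof of Theorem 2.** Since $f_j^\sigma\le F$, the first claim follows from (3), (4), the monotonicity of $H$ and the substitution $x=\sigma y$.

Ties between the distances $|Q_jy|$ occur on a null set. Writing $y=s+z$ in the definition of $\kappa_0$ gives

$$\kappa_0=\frac{(2\pi)^{-d/2}}K\sum_i\mathbb E\operatorname{vol}_d\big\{s\in\mathcal X_i:\ |Q_j(s+z)|<|z|\text{ for some }j\ne i\big\},$$

where $z\sim\mathcal N(0,Q_i)$ in the $i$th term. Fix $i$, and let $\zeta^{(j)}\in\mathbb R^d$ be the standard Gaussian vector in (2).

For the upper bound, (2) shows that $|Q_j(s+z)|<|z|$ implies $|Q_js|\le2|\zeta^{(j)}|$. The volume above is thus at most $2^d\max_j|\zeta^{(j)}|^d\operatorname{vol}_d(\bigcup_jE_{ij})$. With $b=d+\ln K$, Lemma 1 gives

$$\mathbb E\max_j|\zeta^{(j)}|^d\le\min\big\{\mathbb E\chi_m^d,\ (K\,\mathbb E\chi_d^b)^{d/b}\big\}\le(CdL)^{d/2}.$$

Lemma 1(1) now gives $\kappa_0\le(C\sqrt L)^dV$.

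For the lower bound, let $s\in\sqrt d\,E_{ij}$, so that $|a|^2\le d$ in (2). Suppose each $\zeta_l$ has the sign of $a_l$ and satisfies $|\zeta_l|>|a_l|$. Then every term of the sum in (2) is negative. This event has probability at least $\prod_lce^{-a_l^2}\ge(c/e)^d$. Integrate over $s\in\sqrt d\bigcup_jE_{ij}$ and use Lemma 1(1). ∎

## Appendix C. Proof of the Lower Bound

In Appendices C and D we divide the samples by $\sqrt{1+\sigma^2}$. Class $j$ becomes $\mathcal N(0,P_j+\varepsilon^2Q_j)$, where $\varepsilon=(1+\rho)^{-1/2}$. Note that $\min\{1,\sigma\}/\sqrt2\le\varepsilon\le\sigma$.

Let $\gamma=\mathcal N(0,I)$, and let $R=\xi_m/\xi_d$ with independent numerator and denominator. The statistic

$$R_j(x)=\sqrt{d/m}\;|Q_jx|/|P_jx|$$

has the law of $R$ under $\gamma$, and the law of $\varepsilon R$ under class $j$. The MAP rule minimizes $R_j(x)$.

By Markov's inequality and Lemma 1(2), each of the events $\xi_a\le2$ and $\xi_a\ge1/7$ has probability at least $3/4$. Consequently

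$$\Pr(R\le14)\ge\tfrac9{16},\qquad\Pr(R\ge\tfrac1{14})\ge\tfrac9{16},\tag{7}$$

$$\Pr(R\le u)\ge(c\min\{1,u\})^m,\qquad\Pr(R>u)\ge(c\min\{1,1/u\})^d.\tag{8}$$

**Lemma 2.** *Every arrangement satisfies $P_e\ge\Pr\big(R>C/(\varepsilon G)\big)$.*

*Proof.* Define $\tau$ by $\Pr(R\le\tau)=1/K$. Break ties by index, so that the decision regions $D_j$ are cones. Under class $j$, the direction $u=x/|x|$ has density

$$\varepsilon^{-m}\big(1+(\varepsilon^{-2}-1)|Q_ju|^2\big)^{-n/2}$$

with respect to the uniform law on the sphere. This equals $h(R_j(u))$ for a decreasing function $h$ that does not depend on $j$. The Neyman–Pearson inequality gives

$$\Pr(D_j\mid\text{class }j)-h(\tau)\gamma(D_j)\le\Pr(\varepsilon R\le\tau)-h(\tau)/K.$$

Averaging over $j$ gives $P_e\ge\Pr(R>\tau/\varepsilon)$. It remains to show that $\tau G\le C$.

By (7), $\tau\le14$. If $d\ge m$, then (8) gives $1/K\ge(c\tau)^m$, which is the claim.

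Suppose $d<m$, and put $t^2=\tau^2m/d$. For standard Gaussians $g_1,g_2$ we have $g_1^2+g_2^2\le2\max(g_1^2,g_2^2)$, so

$$\frac1K=\Pr(\chi_m^2\le t^2\chi_d^2)\ge\Pr(\chi_m^2\le t^2\chi_1^2)\ge\tfrac12\Pr(\chi_m^2\le t^2\chi_2^2/2)=\tfrac12(1+2/t^2)^{-m/2}.$$

Hence $(m/d)\big((K/2)^{2/m}-1\big)\le2/\tau^2$. Since $4^{1/m}\le1+3/m$,

$$K^{2/m}-1\le4\big((K/2)^{2/m}-1\big)+3/m.$$

It follows that $G^2\le4+8/\tau^2$, and so $\tau G\le C$. ∎

**Lemma 3.** *Take at most $K$ affine $m$-planes in $\mathbb R^{2m}$, with repetitions allowed. Suppose $J$ of the pairs have a common point in the unit ball. Let $K\delta^m\le1$, and let $\nu(y)$ count the planes within distance $\delta$ of $y$. Then*

$$\int_{|y|\le2}(\nu(y)-1)_+\,dy\ge\omega_{2m}(\delta/60)^{2m}J.$$

*Proof.* For each of the $J$ pairs, choose a common point $y$ in the unit ball. Let $M(y,t)$ count the planes within distance $t$ of $y$. Let $t_y$ be the largest $t$ such that

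$$M(y,t)\ge(10t/\delta)^m.$$

It exists because $M$ is bounded and nondecreasing in $t$, and it satisfies $\delta/10\le t_y\le1/10$. We claim that

$$\int_{B(y,3t_y)}(\nu-1)_+\ge\omega_{2m}t_y^{2m}.\tag{9}$$

If $t_y\le\delta$, then $\nu\ge2$ on $B(y,t_y)$, and (9) follows.

If $t_y>\delta$, consider a plane counted by $M(y,t_y)$. The part of its $\delta$-neighborhood inside $B(y,3t_y)$ contains a product of two $m$-dimensional balls of radii $t_y$ and $\delta$. Since $\omega_m^2\ge\omega_{2m}$, the integral of $\nu$ over $B(y,3t_y)$ is at least $10^m\omega_{2m}t_y^{2m}$. Subtracting the volume $9^m\omega_{2m}t_y^{2m}$ of this ball proves (9).

Select disjoint balls $B(y_a,3t_a)$ greedily, in order of decreasing radius. Every chosen point lies within $6t_a$ of some selected center $y_a$, and so do its two planes. By maximality of $t_a$,

$$J\le\sum_aM(y_a,6t_a)^2\le\sum_a(60t_a/\delta)^{2m}.$$

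Summing (9) over the selected balls completes the proof. ∎

**Proof of Theorem 3(a).** If $d\le m$, combine Lemma 2 with (8), using $G\ge1$ and $\varepsilon\ge\min\{1,\sigma\}/\sqrt2$.

Let $d>m$, so that $G^m=K$. Adding independent noise cannot reduce the MAP error, so we may assume $\sigma G\le1$. Then $K\varepsilon^m\le1$ and $\varepsilon\ge\sigma/\sqrt2$.

Let $N(x)$ count the indices $j$ with $|Q_jx|\le\varepsilon\sqrt m$. For each such $j$, the density of class $j$ relative to $\gamma$ is at least $\varepsilon^{-m}e^{-m/2}$ at $x$. By (4),

$$P_e\ge\frac{e^{-m/2}}{K\varepsilon^m}\,\mathbb E_\gamma(N-1)_+.\tag{10}$$

We estimate this expectation on a random slice. Let $Z$ be a standard Gaussian $n\times(2m+1)$ matrix. For each $y\in\mathbb R^{2m}$, the vector $x(y)=Z(1,y)/\sqrt{1+|y|^2}$ has law $\gamma$. Almost surely, each set $F_j=\{y:Q_jZ(1,y)=0\}$ is an affine $m$-plane.

Call $j$ *good* if $\|Q_jZ\|\le12\sqrt m$. A standard Gaussian $a\times b$ matrix has expected norm at most $\sqrt a+\sqrt b$ [16]. By Markov's inequality, two given indices are both good with probability at least $1/2$. If $j$ is good and $y$ is within $\delta=\varepsilon/12$ of $F_j$, then $j$ is counted by $N(x(y))$.

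The matrices $Q_iZ$ and $Q_jZ$ have rank at most $m$, so they have a common unit null vector. Multiply $Z$ on the right by an independent uniformly distributed orthogonal matrix. This preserves the law of $Z$ and the set of good indices, and it makes the null vector uniform on the sphere. Its first coordinate has modulus at least $1/\sqrt2$ with probability

$$\Pr(\chi_{2m}\le\chi_1)\ge\tfrac12\Pr(\chi_1\ge2\sqrt m)\ge c^m.$$

In that event $F_i\cap F_j$ meets the unit ball. Hence the number $J$ of good pairs with this property satisfies $\mathbb EJ\ge c^mK^2$.

Apply Lemma 3 to the good planes and take expectations:

$$4^m\omega_{2m}\,\mathbb E_\gamma(N-1)_+=\mathbb E\int_{|y|\le2}\big(N(x(y))-1\big)_+\,dy\ge\omega_{2m}\,c^m\varepsilon^{2m}K^2.$$

With (10), this gives $P_e\ge c^mK\varepsilon^m\ge(c\sigma G/\sqrt2)^m$. ∎

## Appendix D. Proof of the Upper Bound

**Proof of Theorem 3(b) for $n\ne2d$.** Draw the subspaces independently and uniformly. Almost surely, their pairwise intersections have dimension $d-k$. For a sample $x$ from class 1, rotation invariance shows that $(R_j(x))_j$ has the law of $(\varepsilon R_1,R_2,\dots,R_K)$, where the $R_j$ are independent copies of $R$. By Lemma 1(2) and 1(3),

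$$\Pr(R\le u)\le\big(u\sqrt{e(1+m/d)}\big)^m,\qquad\Pr(R\ge u)\le\big(\sqrt{e(1+d/m)}/u\big)^d.\tag{11}$$

*1) The case $d>m$.* Let $\pi_{ij}$ be the probability that a sample from class $i$ is nearer to $\mathcal X_j$ than to $\mathcal X_i$. By (11) and Lemma 1,

$$\mathbb E\pi_{ij}=\Pr(R_2<\varepsilon R_1)\le(\sqrt{2e}\,\varepsilon)^m\,\mathbb E\xi_m^m\,\mathbb E\xi_d^{-m}\le(4e\varepsilon)^m.$$

Write the sample as $\varepsilon(s+z)$, with $s\sim\mathcal N(0,\varepsilon^{-2}P_i)$ and $z\sim\mathcal N(0,Q_i)$. By (2), the event defining $\pi_{ij}$ depends on $s$ through only $m$ coordinates, whose density is $\varepsilon^m(2\pi)^{-m/2}e^{-\varepsilon^2|\cdot|^2/2}$. Thus $\varepsilon^{-m}\pi_{ij}$ increases as $\varepsilon$ decreases. Monotone convergence and the union bound give

$$\mathbb E\sup_\varepsilon\varepsilon^{-m}P_e\le K(4e)^m=(4eG)^m.$$

Some arrangement does at least as well as this average.

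*2) The case $d<m$.* Put $R_*=\min_{j\ge2}R_j$. By (11),

$$\mathbb EP_e=\Pr(R_1>R_*/\varepsilon)\le(\sqrt{2e}\,\sigma)^d\,\mathbb ER_*^{-d}.$$

If $\ln K\le m-1$, take $b=\max\{d,\lceil\ln K\rceil\}<m$. Lemma 1 gives

$$\mathbb ER_*^{-d}\le\big(K\,\mathbb E\xi_d^b\,\mathbb E\xi_m^{-b}\big)^{d/b}\le(C\sqrt{b/d})^d\le(CG)^d.$$

If $\ln K>m-1$, then $K^{2/m}\ge e$, so $(m/d)K^{2/m}\le2G^2$. The union bound and (11) give $\Pr(R_*\le u)\le(CGu)^m$, and Lemma 1(4) again gives $\mathbb ER_*^{-d}\le(CG)^d$.

By Theorem 1 and Fatou's lemma, $\mathbb E\kappa_0\le(CG)^d$. Choose an arrangement with $\kappa_0\le(CG)^d$ and apply Theorem 2. ∎

The case $n=2d$ rests on the following lemma.

**Lemma 4.** *For all $d\ge1$ and $K\ge2$, there are real $d\times d$ matrices $A_1,\dots,A_K$, with $\|A_j\|\le6$ and invertible pairwise differences, such that*

$$\frac1K\sum_i\mathbb E_u\Big(\min_{j\ne i}|(A_i-A_j)u|\Big)^{-d}\le C^dK,$$

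*where $u$ is uniform on the unit sphere.*

*Proof.* For $d=1$, take $A_j=j/K$. Let $d\ge2$.

*1) The lattice.* We use the following standard facts [15, §§17, 25, 32]. There is a central division algebra of degree $d$ over $\mathbb Q$ with Hasse invariants $1/d$ at $2$, $-1/d$ at $3$, and $0$ at every other place. A maximal order $\mathcal O$ in it embeds as a full lattice in $\mathbb R^{d\times d}$, with these properties.

- Every nonzero element has a nonzero integer determinant, equal to its reduced norm.
- The discriminant of the reduced trace form has modulus $6^{d(d-1)}$. Hence the covolume of $\mathcal O$ is $D=6^{d(d-1)/2}$.
- For each prime $p\ge5$ there is an isomorphism $\mathcal O\otimes\mathbb Z_p\cong\mathbb Z_p^{d\times d}$ that takes the reduced norm to the determinant. We write $\overline A$ for the resulting reduction of $A$ modulo $p$.

Let $\mathcal B=\{A:|A|\le\sqrt d,\ \|A\|\le6\}$, and let $v_0$ be its volume. For a standard Gaussian $d\times d$ matrix $Z$,

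$$\mathbb E\big(\|Z\|/|Z|\big)=\mathbb E\|Z\|/\mathbb E|Z|\le\frac{2\sqrt d}{d\sqrt{2/\pi}}<\frac3{\sqrt d}.$$

Markov's inequality gives $v_0\ge\frac12\omega_{d^2}d^{d^2/2}$.

Put $r_0=d^22^{d^2}D/\omega_{d^2}$, and let $M$ be the least integer with

$$M\ge\max\big\{3,\ (2d^2r_0)^d,\ 2(2\sqrt d)^d(2D/v_0)^{1/d}\big\}.$$

By Lemma 1(1), $\ln M\le Cd^4$. Define $T$ by $T^{d^2}v_0/D=2K(2M)^d$. Averaging over translates, we find a matrix $B$ such that

$$\mathcal S=(\mathcal O+B)\cap T\mathcal B$$

has at least $2K(2M)^d$ elements.

*2) A random coloring.* Choose a prime $p\in(M,2M]$ uniformly, and then a vector $v\in\mathbb F_p^d\setminus\{0\}$ uniformly. Give $A\in\mathcal S$ the color $\overline{(A-B)}\,v\in\mathbb F_p^d$. Let $\Delta_A(u)$ be the minimum of $|(A'-A)u|/T$ over the other elements $A'\in\mathcal S$ of the same color, with value $\infty$ if there are none.

Fix $A\in\mathcal S$, a unit vector $u$, and $0<\delta\le K^{-1/d}$. Call $A'\in\mathcal S\setminus\{A\}$ a *neighbor* if $|(A'-A)u|\le T\delta$. Put $X=d^{(d-1)/2}T^d\delta$. Hadamard's inequality and the definitions of $T$ and $M$ show that every neighbor satisfies

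$$0<|\det(A'-A)|\le2^dX\le M^2K^{1/d}\delta\le M^2.\tag{12}$$

If $A'$ and $A$ have the same color, then $p$ divides this determinant. This is impossible when $2^dX\le M$, and in particular when $\delta\le K^{-1/d}/M$.

By (12), at most one prime in $(M,2M]$ divides the determinant, and it does so only to the first power. For that prime, the Smith normal form over $\mathbb Z_p$ shows that the kernel of $\overline{A'-A}$ is a line. This line contains $v$ with probability $(p-1)/(p^d-1)\le M^{1-d}$. By Chebyshev's estimates, $(M,2M]$ contains at least $cM/\ln M$ primes. A given neighbor therefore has the color of $A$ with probability at most

$$CM^{-d}\ln M.\tag{13}$$

*3) Counting neighbors.* We may assume $2^dX>M$. All neighbors lie in $Auu^\top+\mathcal C$, where

$$\mathcal C=\{Y:\ |Y(I-uu^\top)|\le T\sqrt d,\ \ |Yu|\le T\delta\}.$$

Stretching the component $Yu$ by $1/\delta$ maps $\mathcal C$ into the ball of radius $T\sqrt{d+1}$. Hence

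$$\operatorname{vol}\mathcal C\le\delta^dT^{d^2}\omega_{d^2}(d+1)^{d^2/2}\le2e^{d/2}\delta^dT^{d^2}v_0.$$

The matrix $g=X^{-1/d}\big(T\sqrt d\,(I-uu^\top)+T\delta\,uu^\top\big)$ has determinant 1, and $|Y|\le X^{1/d}$ implies $Yg\in\mathcal C$. The lattice $\mathcal Og^{-1}$ has covolume $D$. Its nonzero elements have determinant of modulus at least 1, and hence norm at least 1.

By Minkowski's second theorem, the product of the successive minima of $\mathcal Og^{-1}$ is at most $2^{d^2}D/\omega_{d^2}$. Each minimum is at least 1, so each obeys the same upper bound. The Voronoi cell of $\mathcal Og^{-1}$ thus lies in the ball of radius $r_0$. Consequently $\mathcal O$ has a fundamental domain inside $r_0X^{-1/d}\mathcal C\subset d^{-2}\mathcal C$.

Since $\mathcal C$ is convex, comparing volumes bounds the number of neighbors by

$$(1+d^{-2})^{d^2}\operatorname{vol}(\mathcal C)/D\le C^dKM^d\delta^d.$$

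With (13), this gives $\Pr(\Delta_A(u)\le\delta)\le C^dK\delta^d\ln M$ for $\delta\le K^{-1/d}$. The probability is zero for $\delta\le K^{-1/d}/M$. Therefore

$$\mathbb E_{p,v}\,\Delta_A(u)^{-d}\le K+C^dK\ln M\int_K^{KM^d}\frac{dt}t=K+C^dKd\ln^2M.$$

Since $\ln M\le Cd^4$, this is at most $C_2^dK$ for an absolute constant $C_2$.

*4) Selection.* Call $\mathbb E_u\Delta_A(u)^{-d}$ the *cost* of $A$. Fix $(p,v)$ for which the mean cost over $\mathcal S$ is at most $C_2^dK$. There are at most $(2M)^d$ colors, so color classes with fewer than $K$ elements cover at most half of $\mathcal S$. Some color class with at least $K$ elements therefore has mean cost at most $2C_2^dK$. Keep its $K$ cheapest elements and divide them by $T$. Deleting the other elements can only increase the minimum distances, so the lemma follows. ∎

**Proof of Theorem 3(b) for $n=2d$.** Take $\mathcal X_j=\{(u,A_ju):u\in\mathbb R^d\}$, with $A_j$ from Lemma 4. These subspaces meet pairwise only at the origin.

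The map $(u,v)\mapsto v-A_ju$ vanishes on $\mathcal X_j$ and has norm at most 7. Hence $(u,A_iu)\in E_{ij}$ implies $|(A_i-A_j)u|\le7$. The parametrization $u\mapsto(u,A_iu)$ has Jacobian at most $7^d$. In polar coordinates,

$$\operatorname{vol}_d\Big(\bigcup_{j\ne i}E_{ij}\Big)\le49^d\,\omega_d\,\mathbb E_u\Big(\min_{j\ne i}|(A_i-A_j)u|\Big)^{-d}.$$

So $V\le C^dK=(CG)^d$. Apply Theorem 2, in which $L=1$. ∎

## Appendix E. Proof of the SNR Formula

**Proof of Theorem 4.**

*1) Upper bound.* By Theorem 3(b), $\rho^*\le CG^2\eta^{-2/k}$. This settles the case $\ell>k$. It also settles $k/8<\ell\le k$, where $G^2\le e^2$, $\eta^{-2/k}\le e^2$ and $S\ge8^{-1/2}$.

Suppose $t=8\ell/k\le1$. A Hamming ball of radius $k/4$ in $\{0,1\}^k$ has at most $2^ke^{-k/8}$ points. Since $K\le e^{k/8}$, the Gilbert–Varshamov argument gives $K$ words at pairwise distance at least $k/4$.

Write $\mathbb R^n=(\mathbb R^2)^k\oplus\mathbb R^{d-k}\oplus\mathbb R^{m-k}$. To each word assign the span of $\mathbb R^{d-k}$ and one coordinate axis from each copy of $\mathbb R^2$, selected by the corresponding bit. Each bit in which two words differ contributes a factor $2\sqrt{1+\rho}/(2+\rho)$ to $\int\sqrt{p_ip_j}$. Hence

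$$P_e\le K\Big(1+\frac{\rho^2}{4(1+\rho)}\Big)^{-k/8}.$$

At $\rho=10\sqrt t$, the expression in parentheses is at least $1+2t\ge e^t$. Then $P_e\le Ke^{-\ell}=\eta$.

*2) Lower bound.* Suppose an arrangement has $P_e\le\eta$. We first show that

$$\rho\ge c\min\{1,\sqrt{\ell/k}\}.\tag{14}$$

We may assume $\rho\le1/2$. Let $p_0$ be the density of $\mathcal N(0,\sigma^2I)$ if $d\le m$, and of $\mathcal N(0,(1+\sigma^2)I)$ otherwise. Each $p_j$ differs from $p_0$ in $k$ directions, by a relative change in variance of at most $\rho$. Thus $\int p_j^2/p_0\le(1-\rho^2)^{-k/2}\le e^{k\rho^2}$. By Cauchy–Schwarz,

$$\frac9{16}\le(1-P_e)^2=\Big(\frac1K\int\max_jp_j\Big)^2\le\frac1{K^2}\sum_j\int\frac{p_j^2}{p_0}\le\frac{e^{k\rho^2}}K.$$

Since $K\ge2$, this gives $k\rho^2\ge c\ln K$.

The Kullback–Leibler divergence between two classes is

$$\mathrm{KL}(p_i\|p_j)=\frac{\rho^2}{2(1+\rho)}\sum_l\sin^2\theta_l\le\frac{k\rho^2}2,$$

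and $\int\min(p_i,p_j)\ge\frac12e^{-\mathrm{KL}(p_i\|p_j)}$ [17, Lemma 2.6]. The function $H$ is at least the sum of the minima over $\lfloor K/2\rfloor\ge K/3$ disjoint pairs. Hence $\eta\ge\frac16e^{-k\rho^2/2}$. Combining the two estimates gives $\ell\le\ln K+\ln6+k\rho^2/2\le Ck\rho^2$. This proves (14), and with it the case $\ell\le k$.

Now let $\ell>k$, and let $c_0$ be the constant in Theorem 3(a). If $\eta<c_0^k$, that theorem gives $\sigma G\le\eta^{1/k}/c_0$, which is $\rho\ge c_0^2S$.

If $\eta\ge c_0^k$, then $S\le G^2/c_0^2$. Since $P_e\le1/4$, Lemma 2 and (7) force $\varepsilon G\le C$, that is, $1+\rho\ge cG^2$. By (14), $\rho$ is bounded below by an absolute constant. Hence $\rho\ge cG^2$, and so $\rho\ge cS$. ∎
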